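\documentclass[10pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\smin}{s_{\min}}
\newcommand{\smax}{s_{\max}}

\begin{document}

\title{Extreme singular values of random matrices without nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent This note gives a short proof of the basic bound on the extreme
singular values of a random matrix with independent sub-gaussian rows,
Theorem~5.39 of Vershynin's tutorial \cite{V}. We estimate one scalar moment and
substitute two Gaussian vectors into the estimate. No net, volume comparison,
union bound or entropy is involved. A few more lines give the dimension-free
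covariance bound of Koltchinskii and Lounici. We also prove the other three
main results of the tutorial from first principles.

\section{Introduction} \label{s: introduction}

\paragraph{Singular values of tall matrices}
Let the rows of an $N \times n$ matrix $A$ be independent isotropic random
vectors. Since $\E A^*A = NI$, one expects all singular values of $A$ to be near
$\sqrt N$ when $N \gg n$. For sub-gaussian rows, the central theorem of \cite{V}
confirms this in every dimension: with probability at least $1-2\exp(-ct^2)$,
$$
\sqrt N - C\sqrt n - t \le \smin(A) \le \smax(A) \le \sqrt N + C\sqrt n + t,
$$
where $C,c>0$ depend only on the sub-gaussian norms of the rows.

The simplest earlier proof we know is the one in \cite{V}, which is also the
textbook proof \cite[Theorem~4.6.1]{HDP}. One constructs a net of the sphere,
bounds its size by comparing volumes, and shows that the norm of $M = A^*A - NI$
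is nearly attained on the net. Then one applies Bernstein's inequality at each
point and takes a union bound.

\paragraph{A random test replaces the net}
All the geometry in this argument can be dropped. A pair of independent standard
Gaussian vectors $g,h$ detects the norm of any fixed matrix, provided that we
look at a high moment:
$$
\|M\| \le \frac{e}{p} \big( \E \ip{Mg}{h}^p \big)^{1/p}, \qquad p = 2,4,6,\ldots
$$
This known inequality has a two-line proof. When $M$ is random, we raise it to
the power $p$, take the expectation over $M$, and exchange the two expectations.
What remains is the $p$-th moment of a sum of independent real random variables.
The choice $p \approx n + ct^2$ gives the theorem.

\paragraph{Models and methods}
The tutorial lists four main results. Our principal subject is the first one,
and a reader who wants only that proof can stop after
Section~\ref{s: sub-gaussian rows}. All four are proved here under their
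original hypotheses.
\begin{enumerate} \setlength{\itemsep}{0pt}
\item Sub-gaussian rows, \cite[Theorem~5.39]{V}: Theorem~\ref{sg rows}.
\item Heavy-tailed rows, \cite[Theorem~5.41]{V}: Theorem~\ref{ht rows}.
  A scalar differential inequality replaces the matrix Bernstein inequality.
\item Sub-gaussian columns, \cite[Theorem~5.58]{V}: Theorem~\ref{sg columns}.
  An induction on the columns replaces decoupling.
\item Heavy-tailed columns, \cite[Theorem~5.62]{V}: Theorem~\ref{ht columns}.
  We avoid decoupling, symmetrization and the non-commutative Khintchine inequality.
\end{enumerate}
No concentration inequality or result on random matrices is quoted in the proofs.

\paragraph{Applications}
The size of a net of the sphere is exponential in $n$, whatever the distribution
of the rows. In our proof the dimension enters only through the length of $g$,
and this length can be measured in a norm adapted to the distribution. So the
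same argument replaces $n$ by the {\em effective rank} of the covariance matrix
(Section~\ref{s: covariance}). The proofs of that result known to us use generic
chaining \cite{KL, LMPV} or the variational formula for entropy \cite{Zh}.

\paragraph{Related sources}
The Gaussian test appears in \cite{Latala, DM}, and other ways to replace nets by
averages appear in \cite{Zh, LPC}. Our contribution to the sub-gaussian theorems
is to apply the test to $A^*A - \E A^*A$, a use of it that we have not seen before.
We do not pursue the best constants. Webb and Lynch-Davies \cite{WL} recently
found the sharp coefficient of $\sqrt n$ by a much longer barrier argument.
Detailed credits are in Section~\ref{s: notes}.

\section{Preliminaries} \label{s: preliminaries}

\subsection{Singular values}

The singular values $\smax(A) = s_1(A) \ge \cdots \ge s_n(A) = \smin(A)$ of a real
$N \times n$ matrix $A$ are the square roots of the eigenvalues of $A^*A$.
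We write $\|\cdot\|$ for the spectral norm and $u \otimes u$ for $uu^*$.
The quantity to be bounded is
$$
\Delta(A) := \max_{j \le n} |s_j(A) - \sqrt N|.
$$
Since $|s^2 - N| = |s - \sqrt N| \, (s + \sqrt N)$ for $s \ge 0$, we have
\begin{equation} \label{Delta}
\|A^*A - NI\| \ge \max \big( \Delta(A) \sqrt N, \; \Delta(A)^2 \big).
\end{equation}

\subsection{Random vectors}

A random vector $X$ is {\em isotropic} if $\E X \otimes X = I$. As in \cite{V},
the {\em sub-gaussian norms} of a random variable $\xi$ and of a random vector $X$ are
$$
\|\xi\|_{\psi_2} = \sup_{p \ge 1} p^{-1/2} (\E|\xi|^p)^{1/p}, \qquad
\|X\|_{\psi_2} = \sup_{\|x\|_2 = 1} \|\ip{X}{x}\|_{\psi_2}.
$$
Taking $p=2$ shows that $\|X\|_{\psi_2}^2 \ge 1/2$ for isotropic $X$.

Let $p$ be a positive even integer. A standard Gaussian vector $g$ in $\R^n$ and a
standard normal variable $\gamma$ satisfy
\begin{gather}
\E \|g\|_2^p = n(n+2) \cdots (n+p-2) \le (n+p)^{p/2}, \label{g upper} \\
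\E \gamma^p = 1 \cdot 3 \cdots (p-1) \ge (p/e)^{p/2}. \label{g lower}
\end{gather}
For the last bound, sum the concavity inequalities
$\log(2j-1) \ge \frac12 \int_{2j-2}^{2j} \log s \, ds$ over $j \le p/2$.
We shall also use that $(k/e)^k \le k! \le k^k$.

\section{Random matrices with independent rows} \label{s: rows}

\subsection{Sub-gaussian rows} \label{s: sub-gaussian rows}

\begin{theorem}[Sub-gaussian rows] \label{sg rows}
  Suppose that the rows $A_i$ of an $N \times n$ matrix $A$ are independent and
  isotropic, and that $\|A_i\|_{\psi_2} \le K$. For each $t \ge 0$, the inequalities
  \begin{equation} \label{main}
  \sqrt N - CK^2 \sqrt n - t \le \smin(A) \le \smax(A) \le \sqrt N + CK^2 \sqrt n + t
  \end{equation}
  fail with probability at most $\exp(-ct^2/K^4)$. The constants $C, c > 0$ are absolute.
\end{theorem}

The rows need not be centered or identically distributed, and $N$ and $n$ are
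arbitrary. The proof uses one lemma.

\begin{lemma}[Gaussian test] \label{test}
  Let $M$ be a fixed symmetric $n \times n$ matrix, and let $g,h$ be independent
  standard Gaussian vectors in $\R^n$. For every positive even integer $p$,
  $$
  \E \ip{Mg}{h}^p \ge (p/e)^p \, \|M\|^p.
  $$
\end{lemma}

\begin{proof}
Choose a unit vector $v$ with $Mv = \pm\|M\| v$. Then
$\|Mg\|_2 \ge |\ip{Mg}{v}| = \|M\| \, |\ip{g}{v}|$. Integrating first in $h$, we get
$\E \ip{Mg}{h}^p = \E\gamma^p \cdot \E\|Mg\|_2^p \ge (\E\gamma^p)^2 \|M\|^p$.
Now apply \eqref{g lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sg rows}]
Fix an even integer $p \ge n$ and put
$$
M = A^*A - NI, \qquad L = 4eK^2, \qquad w = \max(\sqrt{Np}, \, p).
$$

{\bf Step 1: Fixed vectors.}
For unit vectors $x,y$, write
$$
Z := \ip{Mx}{y}/L = \sum_{i=1}^N (\xi_i - \E\xi_i),
\quad \text{where } \xi_i = \ip{A_i}{x}\ip{A_i}{y}/L.
$$
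By the Cauchy-Schwarz inequality, $\E|\xi_i|^k \le (2kK^2/L)^k \le 2^{-k} k!$.
Hence for $|\theta| \le 1$,
$$
\E e^{\theta\xi_i} \le 1 + \theta \, \E\xi_i + \sum_{k \ge 2} (|\theta|/2)^k
\le \exp(\theta \, \E\xi_i + \theta^2/2),
$$
and independence gives
\begin{equation} \label{mgf}
\E e^{\theta Z} \le e^{N\theta^2/2} \quad \text{for } |\theta| \le 1.
\end{equation}
Take $\theta = p/w$, so that $\theta \le 1$ and $N\theta^2 \le p$. Since
$z^p \le p! \cosh z$, we obtain $\E Z^p \le (p/\theta)^p e^{p/2} \le (2w)^p$.
By homogeneity,
\begin{equation} \label{weak moment}
\E \ip{Mx}{y}^p \le \big( 2Lw \, \|x\|_2 \|y\|_2 \big)^p
\quad \text{for all } x,y \in \R^n.
\end{equation}

{\bf Step 2: Gaussian vectors.}
Take $g,h$ independent of $A$, and use \eqref{weak moment} conditionally on them.
Together with Lemma~\ref{test} and \eqref{g upper}, this gives
\begin{equation} \label{strong moment}
\E\|M\|^p \le \Big(\frac ep\Big)^p \, \E\ip{Mg}{h}^p
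\le \Big(\frac{2eLw}{p}\Big)^p \big(\E\|g\|_2^p\big)^2 \le (4eLw)^p.
\end{equation}

{\bf Step 3: Markov's inequality.}
Let $\beta = 4e^2L$, and note that $\beta \ge 1$. By \eqref{Delta} and \eqref{strong moment},
$$
\P\{\Delta(A) > \beta\sqrt p\} \le \P\{\|M\| > \beta w\} \le e^{-p}.
$$
Choose $p$ to be the least even integer with $p \ge n + t^2/\beta^2$. Then
$p \le 3n + t^2/\beta^2$, so $\beta\sqrt p \le 2\beta\sqrt n + t$, while
$e^{-p} \le \exp(-t^2/\beta^2)$. As $\beta$ is a constant multiple of $K^2$,
the theorem follows.
\end{proof}

\begin{remark}[Comparison with the covering argument]
  Two scalar computations are shared with the proof in \cite{V}: the Taylor
  expansion that leads to \eqref{mgf}, and the factorization \eqref{Delta}.
  The construction of the net, its cardinality bound, the approximation of the
  norm \cite[Lemmas~5.2 and 5.4]{V} and the union bound are all replaced by
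  Lemma~\ref{test} and the line \eqref{strong moment}. The dependence on $K$
  is the same in the two proofs.
\end{remark}

\begin{remark}[Why moments]
  One cannot substitute $g,h$ into the exponential bound \eqref{mgf}. For general
  $x,y$ it is available only when $|\theta| \, \|x\|_2\|y\|_2 \le 1$, and Gaussian
  vectors are unbounded. In \cite{Zh} this is handled by using uniform measures
  on balls or truncated Gaussian measures, whose relative entropies must then be
  estimated. The moment bound \eqref{weak moment} holds on the whole space, so
  the difficulty does not arise.
\end{remark}

\subsection{Heavy-tailed rows} \label{s: heavy-tailed rows}

\begin{theorem}[Heavy-tailed rows] \label{ht rows}
  Suppose that the rows $A_i$ of an $N \times n$ matrix $A$ are independent and
  isotropic, and that $\|A_i\|_2 \le \sqrt m$ almost surely. For each $t \ge 0$,
  the inequalities
  $$
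  \sqrt N - t\sqrt m \le \smin(A) \le \smax(A) \le \sqrt N + t\sqrt m
  $$
  fail with probability at most $2n \exp(-t^2)$.
\end{theorem}

We follow the trace of a matrix exponential as the rows are added, as in
\cite{AW}. Each update has rank one, and its effect can be estimated by calculus.

\begin{lemma}[Rank-one update] \label{update}
  If $H$ is a symmetric matrix, $\|u\|_2 \le 1$ and $\theta \in \R$, then
  $$
  \tr e^{H + \theta u \otimes u} \le \tr e^H + (e^\theta - 1) \ip{e^H u}{u}.
  $$
\end{lemma}

\begin{proof}
Let $H_s = H + s \, u \otimes u$ and $\varphi(s) = \tr e^{H_s}$. Duhamel's formula
$\frac{d}{ds} e^{H_s} = \int_0^1 e^{\tau H_s} (u \otimes u) e^{(1-\tau)H_s} \, d\tau$ gives
$$
\varphi'(s) = \ip{e^{H_s}u}{u}, \qquad
\varphi''(s) = \int_0^1 \ip{e^{\tau H_s}u}{u} \ip{e^{(1-\tau)H_s}u}{u} \, d\tau.
$$
H\"older's inequality in an eigenbasis of $H_s$ shows that
$\ip{e^{\tau H_s}u}{u} \le \varphi'(s)^\tau$ for $0 < \tau < 1$.
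Thus $\varphi'' \le \varphi'$, and $e^{-s}\varphi'(s)$ is non-increasing.
So $\varphi'(s) \le e^s\varphi'(0)$ for $s \ge 0$, with the reverse inequality
for $s \le 0$. Integrate from $0$ to $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ht rows}]
Put $a = \sqrt{N/m}$ and apply Lemma~\ref{update} successively with
$u = A_i/\sqrt m$. For fixed $H$, isotropy gives $\E\ip{e^Hu}{u} = m^{-1}\tr e^H$.
So each row multiplies the expected trace by at most
$1 + (e^\theta-1)/m \le \exp((e^\theta-1)/m)$, and
$$
\E \tr \exp(\theta A^*A/m) \le n \exp\big( (e^\theta-1)a^2 \big).
$$
Take $b = a+t$ for the upper bound and $b = a-t$ for the lower bound. We may
assume $b > 0$, since otherwise the lower bound is trivial. Let
$\theta = \log(b/a)$. If the bound in question fails, the trace above is at least
$\exp(\theta b^2)$. Since $\theta \ge 1 - a/b$, Markov's inequality bounds the
probability of this event by
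$$
n \exp(ab - a^2 - \theta b^2) \le n \exp\big( -(a-b)^2 \big) = n e^{-t^2}. \qedhere
$$
\end{proof}

\subsection{An application to covariance estimation} \label{s: covariance}

The proof of Theorem~\ref{sg rows} also gives the following dimension-free
form of it, which is due to Koltchinskii and Lounici \cite{KL}.

\begin{theorem}[Covariance estimation and effective rank] \label{covariance}
  Suppose that the rows $A_i$ of an $N \times n$ matrix $A$ are independent, that
  $\E A_i \otimes A_i = \Sigma \ne 0$, and that
  $\|\ip{A_i}{x}\|_{\psi_2} \le K \ip{\Sigma x}{x}^{1/2}$ for all $x$.
  Let $r = \tr\Sigma / \|\Sigma\|$. For each $t \ge 0$, with probability at least
  $1 - \exp(-t^2)$,
  $$
  \Big\| \frac1N A^*A - \Sigma \Big\| \le CK^2 \|\Sigma\| \max(\delta,\delta^2),
  \quad \text{where } \delta = \sqrt{\frac{r+t^2}{N}}
  $$
  and $C$ is an absolute constant.
\end{theorem}

\begin{proof}
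Let $M = A^*A - N\Sigma$, and let $p$ be the least even integer with
$p \ge r + t^2$. Define $L$, $w$ and $\beta$ as before. Step~1 did not use
that $p \ge n$. It now yields \eqref{weak moment} with $\ip{\Sigma x}{x}^{1/2}$ and
$\ip{\Sigma y}{y}^{1/2}$ in place of $\|x\|_2$ and $\|y\|_2$. (If either
vanishes, then $\ip{Mx}{y} = 0$ almost surely.)

Put $Q = \ip{\Sigma g}{g}$. Then $\E Q = r\|\Sigma\|$, and for $k \ge 1$ Gaussian
integration by parts gives
$$
\E Q^{k+1} = \tr\Sigma \cdot \E Q^k + 2k \, \E \big( \|\Sigma g\|_2^2 \, Q^{k-1} \big)
\le (r+2k) \|\Sigma\| \, \E Q^k.
$$
Hence $\E Q^{p/2} \le (2p\|\Sigma\|)^{p/2}$. Using this in place of \eqref{g upper}
in Step~2, we get $\E\|M\|^p \le (4eLw\|\Sigma\|)^p$. So
$\|M\| \le \beta w \|\Sigma\|$ with probability at least $1 - e^{-p}$. Finally,
$r \ge 1$ implies $p \le 3(r+t^2)$, so $w/N \le 3\max(\delta,\delta^2)$.
\end{proof}

\section{Random matrices with independent columns} \label{s: columns}

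From now on $A_j$ denotes the $j$-th column of $A$, and again $M = A^*A - NI$.
In both proofs of this section we reveal the columns one at a time.

\subsection{Sub-gaussian columns}

\begin{theorem}[Sub-gaussian columns] \label{sg columns}
  Suppose that the columns $A_j$ of an $N \times n$ matrix $A$ are independent and
  isotropic, that $\|A_j\|_{\psi_2} \le K$, and that $\|A_j\|_2 = \sqrt N$ almost
  surely. For each $t \ge 0$, the inequalities \eqref{main} fail with probability
  at most $\exp(-ct^2/K^4)$, for suitable absolute constants $C,c>0$.
\end{theorem}

\begin{proof}
{\bf Step 1: Reduction.}
Multiplying the columns by independent random signs changes neither the singular
values nor the hypotheses. So we may assume that each $A_j$ is symmetrically
distributed. Since $(2k)! \ge k^k k!$, every $z \in \R^N$ then satisfies
\begin{equation} \label{column mgf}
\E e^{\ip{A_j}{z}} \le 1 + \sum_{k \ge 1} \frac{(2kK^2\|z\|_2^2)^k}{(2k)!}
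\le \exp(2K^2\|z\|_2^2).
\end{equation}

{\bf Step 2: Induction on the columns.}
This time let $L = 32K^2$. Fix a unit vector $x$ and a number $\lambda$ with
$|\lambda| \le 1/L$. For $0 \le j \le n$ define
$$
S_j = \sum_{k \le j} x_k A_k, \qquad
\lambda_j = \lambda + L\lambda^2 \sum_{k > j} x_k^2.
$$
Then $|\lambda_j| \le 2|\lambda|$, and hence
$\lambda_j + 8K^2\lambda_j^2x_j^2 \le \lambda_{j-1}$. Expand
$$
\|S_j\|_2^2 = \|S_{j-1}\|_2^2 + Nx_j^2 + 2x_j\ip{A_j}{S_{j-1}}
$$
and integrate out $A_j$, using \eqref{column mgf} with $z = 2\lambda_jx_jS_{j-1}$.
We obtain
$$
\E \exp(\lambda_j\|S_j\|_2^2)
\le \exp(N\lambda_jx_j^2) \; \E\exp(\lambda_{j-1}\|S_{j-1}\|_2^2).
$$
Since $S_0 = 0$, $S_n = Ax$, $\lambda_n = \lambda$ and
$\lambda_j \le \lambda + L\lambda^2$, iteration gives
$\E\exp(\lambda\ip{Mx}{x}) \le \exp(NL\lambda^2)$.

{\bf Step 3: The Gaussian test.}
As $L \ge 2$, the variable $Z = \ip{Mx}{x}/L$ satisfies \eqref{mgf}. This gives
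\eqref{weak moment} for $y = x$, as before. For two unit vectors $x,y$ we have
$$
4\ip{Mx}{y} = \ip{M(x+y)}{x+y} - \ip{M(x-y)}{x-y}
$$
and $\|x+y\|_2^2 + \|x-y\|_2^2 = 4$. So Minkowski's inequality and homogeneity give
\eqref{weak moment} for all $x,y$. Steps~2 and 3 of the proof of
Theorem~\ref{sg rows} now apply unchanged.
\end{proof}

\subsection{Heavy-tailed columns}

\begin{theorem}[Heavy-tailed columns] \label{ht columns}
  Suppose that $N \ge n$, that the columns $A_j$ of an $N \times n$ matrix $A$ are
  independent and isotropic, and that $\|A_j\|_2 = \sqrt N$ almost surely. Put
  $m = \frac1N \E \max_j \sum_{k \ne j} \ip{A_j}{A_k}^2$. Then
  $$
  \E \Big\| \frac1N A^*A - I \Big\| \le 13 \sqrt{\frac{m\log n}{N}}
  \quad \text{and} \quad
  \E \Delta(A) \le 13\sqrt{m\log n}.
  $$
\end{theorem}

We shall apply Lemma~\ref{update} to the columns of the upper triangular part of
$M$. Their lengths are controlled only in expectation, so we let the scale in the
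exponential follow the largest length seen so far.

\begin{lemma}[Adapted sums] \label{adapted}
  Let $u_1,\ldots,u_k$ be bounded random vectors in $\R^n$ adapted to a filtration
  $(\mathcal F_j)$, and let $V_j = \E(u_j \otimes u_j \mid \mathcal F_{j-1})$. Then
  $$
  \E \Big\| \sum_j u_j \otimes u_j \Big\|
  \le (e-1) \sum_j \E\|V_j\| + (1 + \log n) \, \E\max_j \|u_j\|_2^2.
  $$
\end{lemma}

\begin{proof}
For $b > 0$ and positive-semidefinite $H$, let
$F_b(H) = b \log ( \frac1n \tr e^{H/b} )$. Clearly $F_b(0) = 0$ and
$\|H\| \le F_b(H) + b\log n$. By Jensen's inequality, $F_b(H)$ is non-increasing
in $b$. It is $1$-Lipschitz in $H$ for the spectral norm, because each eigenvalue is.
We claim that for every $u \in \R^n$,
\begin{equation} \label{one step}
F_b(H + u \otimes u) \le F_b(H) + (e-1)\ip{Wu}{u} + (\|u\|_2^2 - b)_+,
\end{equation}
where $W = e^{H/b}/\tr e^{H/b}$.
If $\|u\|_2^2 \le b$, apply Lemma~\ref{update} to $H/b$ and $u/\sqrt b$ with
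$\theta = 1$, and use $\log(1+z) \le z$. Otherwise, first shrink $u$ to length
$\sqrt b$. This changes $u \otimes u$ by $\|u\|_2^2 - b$ in norm and does not
increase $\ip{Wu}{u}$, which proves \eqref{one step}.

Now fix $b_0 > 0$, and let $b_j = \max(b_{j-1}, \|u_j\|_2^2)$ and
$H_j = \sum_{i \le j} u_i \otimes u_i$. Monotonicity in $b$ and \eqref{one step} give
$$
F_{b_j}(H_j) \le F_{b_{j-1}}(H_{j-1}) + (e-1)\ip{W_{j-1}u_j}{u_j} + b_j - b_{j-1}.
$$
Here $W_{j-1}$ is $\mathcal F_{j-1}$-measurable, positive-semidefinite and of trace
one. Therefore $\E\ip{W_{j-1}u_j}{u_j} = \E\tr(W_{j-1}V_j) \le \E\|V_j\|$.
Sum over $j$, use $\|H_k\| \le F_{b_k}(H_k) + b_k\log n$, take expectations and
let $b_0 \to 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ht columns}]
If $n = 1$ then $M = 0$, so assume $n \ge 2$.

{\bf Step 1: The triangular part.}
The diagonal of $M$ vanishes, so $M = U + U^*$ with $U$ strictly upper triangular.
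Let $B_j$ be the matrix $A$ with its columns $j,\ldots,n$ replaced by zeros. The
$j$-th column of $U$ is $u_j = B_j^*A_j$. These vectors are adapted to
$\mathcal F_j = \sigma(A_1,\ldots,A_j)$, and isotropy gives $V_j = B_j^*B_j$. Thus
$$
V_1 = 0, \qquad \|V_j\| \le \|A\|^2 \le N + \|M\|, \qquad \E\max_j\|u_j\|_2^2 \le Nm.
$$
Let $\mu = \E\|M\|$. Since $UU^* = \sum_j u_j \otimes u_j$ and $4(e-1) < 7$,
Lemma~\ref{adapted} yields
$$
\mu^2 \le 4 \, \E\|UU^*\| \le 7(n-1)(N + \mu) + 4(1+\log n)Nm.
$$

{\bf Step 2: Solving for $\mu$.}
By isotropy, $\E\ip{A_j}{A_k}^2 = N$ for $j \ne k$, so $n - 1 \le m$. Put
$R = \sqrt{Nm}$. Then $(n-1)N \le R^2$, and $n - 1 \le R$ because $n \le N$. Hence
$\mu^2 \le 7R\mu + (11 + 4\log n)R^2$. It follows that
$$
\mu \le \big( 7 + \sqrt{11 + 4\log n} \big) R \le 13R\sqrt{\log n}.
$$
Dividing by $N$ gives the first assertion. The second follows from \eqref{Delta}.
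\end{proof}

\section{Notes} \label{s: notes}

\paragraph{For Section~\ref{s: sub-gaussian rows}}
Lemma~\ref{test} is the matrix case of an inequality of Dartois and McKenna
\cite[Lemma~2.2 and (14)]{DM}, who use it in place of nets to bound injective norms
of random tensors. Theirs is the closest earlier method. As they point out, the
inequality is contained, up to a constant, in Lata{\l}a's estimates for Gaussian
chaos \cite{Latala}. The idea of comparing a supremum over the sphere with a high
moment is older still, see \cite{Gordon, Barvinok}. The derivation of \eqref{mgf}
is the usual first step towards Bernstein's inequality.

Zhivotovskiy \cite[Proposition~2]{Zh} proved the corresponding bound on
$\|A^*A - NI\|$ without nets, in the range $N \gtrsim n + t^2$. He averages the
bilinear form over two independent random vectors and uses the variational formula
for entropy, following the PAC-Bayesian method of Catoni. Liu, Power and Chen
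\cite{LPC} bound the norms of matrices whose bilinear forms are sub-gaussian. They
average the moment generating function over two spheres, and combine the pointwise
inequality in the proof of Lemma~\ref{test} with estimates for Bessel functions.

\paragraph{For Section~\ref{s: heavy-tailed rows}}
The scheme of the proof is due to Ahlswede and Winter \cite{AW}, and the bound on
the expected trace is the one behind the matrix Chernoff inequality \cite{Tropp}.
Lemma~\ref{update} also follows from the Golden-Thompson inequality. The direct
proof serves to keep the note self-contained.

\paragraph{For Section~\ref{s: covariance}}
For centered identically distributed rows, Theorem~\ref{covariance} was proved in
\cite[Theorem~9]{KL} by generic chaining and the majorizing measure theorem. The
matrix deviation inequality of \cite{LMPV}, which rests on the same tools, gives
it with a worse dependence on $K$. The proof in \cite[Theorem~1]{Zh} avoids these
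tools and covers the range $N \gtrsim r + t^2$.

\paragraph{For Section~\ref{s: columns}}
Plan and Vershynin \cite[Lemma~4.5]{PV} obtain the estimate in Step~2 of
Theorem~\ref{sg columns}, up to constants, by decoupling. They go on to treat
arbitrary subsets of $\R^n$, with linear dependence on $K$.

Lemma~\ref{adapted} is an inequality of Rosenthal type; compare \cite{JX} for
non-commutative martingales and \cite{CGT} for independent matrices. Its proof
borrows two devices. A scale that varies in time is standard in the analysis of
exponential weights \cite{CL}. Truncation by the running maximum goes back to
Davis \cite{Davis}, and it is used in online learning in a form close to ours
\cite{Cutkosky}.

\end{document}
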